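# Selfish Local Sparsification Is Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In local sparsification, each request keeps at most $k$ of its edges without seeing the other requests, and a coordinator matches the retained graph. The known near-optimal sparsifiers require every request to follow a plan computed from the prior. We show that no plan is needed. Suppose the coordinator charges VCG payments and each request keeps whichever $k$ edges are best for itself.

For i.i.d. arrivals, the symmetric equilibria of this game are exactly the optimal selection rules, and their value can be attained by learning from posted prices alone. Our main theorem covers arbitrary independent requests with arbitrary edge weights. If each request is absent with at least a constant probability, then every equilibrium, symmetric or not, preserves a $1-O(1/\sqrt k)$ fraction of the expected optimum. It suffices that no request can gain by exchanging a single edge. There is no assumption on spread, market size or supply. Without random absences an equilibrium can lose nearly half of the optimum for every $k$, but the coordinator can reduce the loss to $O(k^{-3/10})$ by discarding a few requests at random.

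## 1 Introduction

Many matching platforms consider only a short list of options for each request. Ahmadian, Cohen and Roghani [1] formalized this as *local sparsification*. Their requests sample $k$ edges according to a fractional solution of the expected instance, and the result is near-optimal when that solution is well spread. They asked whether a preservation ratio tending to one is possible on all instances. In a sequel [2] they answered the question, obtaining the ratio $1-\sqrt{3/k}$ for unweighted matching under independent arrivals. They also showed that no local rule can guarantee a loss below $k^{-1/2-o(1)}$.

In both papers the choices are local, but the rule is designed centrally. Someone must know or simulate the distribution of full neighborhoods and compute sampling weights from it. The requests must then use those weights, even when other edges would serve them better. We study what happens when the choice is left to the requests:

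1. **Selfish pruning.** Each request observes its own values and submits the menu of at most $k$ resources that maximizes its own expected utility.
2. **Global matching.** The coordinator computes a maximum-weight matching of the submitted edges and charges VCG payments. It needs no prior.

There is an obvious reason to expect bad equilibria. An augmenting path may need new edges from many requests, none of which gains by adding its edge alone. We prove that randomness in the arrivals removes this obstacle.

- For i.i.d. arrivals, a selection rule is an equilibrium if and only if it solves the optimization problem posed in [1] (Theorem 3.2). No-regret learning from past prices attains the same value (Corollary 3.3).
- For general independent arrivals with random participation, **every** equilibrium loses $O(1/\sqrt k)$ (Theorem 3.6). Its loss is within a constant factor of the worst-case loss of the best planned sparsifier with budget $\lfloor k/2\rfloor$.
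- With no assumption beyond independence, a prior-free change to the coordinator makes every equilibrium lose $O(k^{-3/10})$ (Corollary 3.7).

### 1.1 Technical Overview

Under VCG, a request's utility is its marginal contribution to the matching. Equilibria are therefore local optima of the expected matching weight, and we must show that this objective has no bad local optima.

For i.i.d. requests the objective is concave in the common selection rule. The reason is that the competition between two added requests is a mixture of equivalence relations, and hence a positive semidefinite kernel.

For non-identical requests concavity fails, and two inequalities replace it. Suppose that each request is absent with probability at least $\delta$, and let $f(\tau)$ be the expected weight when each request independently enlarges its menu with probability $\tau$. The first inequality is $f''\le(2/\delta)f'$. The second bounds $f(1)-f(0)$ by roughly $1/\delta$ times the sum of the gains from adding the new edges one at a time. It is proved by deleting the holder of a resource and bounding how much this distorts the distribution of the market.

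We then compare an equilibrium with planned sparsifiers twice. First, a planned sparsifier can discard half of every equilibrium menu at a relative cost of $O(k^{-1/2})$. By the first inequality, the least useful edges, one per menu, are together worth an $O(k^{-3/2})$ fraction of the optimum. In equilibrium, no omitted edge is worth more than the least useful retained one. Second, we add to every menu the at most $k$ edges of a planned sparsifier of the full market. This makes the matching near-optimal, yet it gains only $O(k\cdot k^{-3/2})$.

### 1.2 Related Work

**Local sparsification.** The closest works are [1, 2], which analyze prescribed sampling rules for unweighted matching. We need the existence of good planned rules for weighted matching as an ingredient (Proposition 2.3). Our proof of it uses the principle, taken from Behnezhad [3] and from [2], that covariances are small when one arrival changes the vertex loads by one unit.

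**Convex rounding.** Dughmi, Roughgarden and Yan [8] and Dughmi [7] showed that the expected value of a matroid rank sum under Poisson or i.i.d. sampling is concave. The concavity in Theorem 3.2 is their idea applied to assignment values. It rests on a known exchange property of gross substitutes [12, 15]. The two inequalities for non-identical requests are the main new tools here.

**Efficiency of equilibria.** Marginal-contribution payoffs give the classical factor $1/2$ for submodular welfare [17]. Efficiency tending to one is known for large markets with uncertain demand or supply [5, 9, 16], and we borrow the device of random participation from that literature. Here each resource has a single copy, and only the menu size grows. Efficient entry and search have been established for single-item auctions [14] and for homogeneous labor markets with multiple applications [10, 11]. We allow arbitrary graphs and values.

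## 2 Problem Definition and the Planned Baseline

### 2.1 The Stochastic Matching Environment

There is a set $V$ of $m$ resources, each of capacity one. Request $i\in[n]$ draws a value vector $v_i\in\mathbb R_{\ge0}^V$ from a finitely supported distribution $\mathcal D_i$, independently of the other requests. The coordinates of $v_i$ may be arbitrarily correlated. The model of [1] is the case of identical distributions on $\{0,1\}^V$.

A *bid* is a vector in $\mathbb R_{\ge0}^V$. For a finite collection $G$ of bids, $W(G)$ is the maximum weight of a matching between the bids and $V$. We write $G_{-i}$ for $G$ without request $i$, and $G+b$ for $G$ with a new request bidding $b$. Let $\mathrm{OPT}=\mathbb E\,W(v_1,\dots,v_n)$, and assume $\mathrm{OPT}>0$.

### 2.2 Selfish Local Sparsification

**Definition 2.1 (Selection rules).** A rule with budget $k$ maps a value vector $v$ to a random *menu* $S\subseteq V$ with $|S|\le k$. The resulting bid $v|_S$ equals $v$ on $S$ and zero elsewhere. Requests randomize independently. For a profile $\sigma=(\sigma_1,\dots,\sigma_n)$ of rules with bids $G$, define
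$$F(\sigma)=\mathbb E\,W(G),\qquad \mathrm{loss}(\sigma)=1-F(\sigma)/\mathrm{OPT}.$$

Given the menu, reporting true values is a dominant strategy under VCG, and we assume that requests do so. Let the *price* $p_j(G)$ be the decrease in $W(G)$ when resource $j$ is deleted. A request that bids $b$ against $G$ has utility
$$u(b,G)=W(G+b)-W(G)=\max_j\,(b_j-p_j(G))_+ .$$
Its expected utility from menu $S$ is $U_i(v,S)=\mathbb E\,u(v|_S,G_{-i})$, which is monotone and submodular in $S$. A request's utility is at most the weight of its matched edge, so the utilities sum to at most the weight of the matching.

**Definition 2.2 (Equilibria).** A profile is an *equilibrium* if every menu that request $i$ uses with values $v$ maximizes $U_i(v,\cdot)$ over menus of size at most $k$. It is a *swap equilibrium* if no such menu can be improved, within the budget, by adding one resource and dropping at most one.

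Every equilibrium is a swap equilibrium. Equilibria exist, since any profile maximizing $F$ is one.

### 2.3 The Planned Baseline

**Proposition 2.3.** For every market and every integer $K\ge1$, there is a rule with budget $K$ whose use by all requests has loss at most $5/\sqrt K$.

For unweighted markets, [2] obtains this rate with a better constant. Appendix A proves the form stated here. These rules appear only in our analysis, and no participant needs to know them.

## 3 From Local Incentives to Global Guarantees

### 3.1 Competition Between Two Requests

For a fixed $G$, define the *overlap* of two bids by
$$\kappa_G(a,b)=W(G+a)+W(G+b)-W(G+a+b)-W(G).$$
The two bids come from distinct requests, even when $a=b$.

**Lemma 3.1 (Overlap classes).** Fix $G$ and a finite set of bids. For each $s\ge0$ there is a family $\mathcal P_s(G)$ of disjoint classes of bids such that $\kappa_G(a,b)>s$ if and only if one class contains both $a$ and $b$. Moreover,
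$$\kappa_G(a,b)=\int_0^\infty\sum_{C\in\mathcal P_s(G)}\mathbf 1[a\in C]\,\mathbf 1[b\in C]\,ds. \tag{1}$$

*Proof.* We claim that $\kappa(a,b)\ge\min\{\kappa(a,c),\kappa(b,c)\}$ for all bids $a,b,c$. Take optimal matchings $M$ of $G+a+b$ and $M'$ of $G+c$. The requests $a$ and $b$ lie in different components of $M\triangle M'$, because an alternating path between two requests has its end edges in different matchings. So one of them, say $b$, is outside the component of $c$. Exchanging $M$ and $M'$ on the components of $a$ and $c$ gives
$$W(G+a+b)+W(G+c)\le W(G+b+c)+W(G+a).$$
This says that $\kappa(a,b)\ge\kappa(b,c)$, which proves the claim.

Taking $c=0$ shows that $\kappa\ge0$. The claim also shows that the symmetric relation $\kappa>s$ is transitive. Let $\mathcal P_s$ consist of its classes, and integrate over $s$. ∎

### 3.2 I.I.D. Arrivals: Equilibria Are Optimal Sparsifiers

In this subsection the $\mathcal D_i$ are identical, and $F(\sigma)$ denotes the value when all requests use the same rule $\sigma$. Let $F^*$ be its maximum over rules with budget $k$. For unweighted markets, $F^*/\mathrm{OPT}$ is the optimal preservation ratio of [1].

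**Theorem 3.2.** The function $F$ is concave. A rule $\sigma$ is a symmetric equilibrium if and only if $F(\sigma)=F^*$. In particular, every symmetric equilibrium has loss at most $5/\sqrt k$.

*Proof.* Let $h$ be the bid distribution of a rule $\sigma'$ minus that of $\sigma$, and put $f(\tau)=F((1-\tau)\sigma+\tau\sigma')$. If $n=1$, then $f$ is linear. Otherwise let $G$ consist of $n-2$ bids from the mixed rule. Since $h$ has total mass zero, (1) gives
$$f''(\tau)=n(n-1)\,\mathbb E\sum_{a,b}h(a)h(b)W(G+a+b)=-n(n-1)\,\mathbb E\int_0^\infty\sum_{C\in\mathcal P_s(G)}h(C)^2\,ds\le0 .$$
Consequently
$$F(\sigma')-F(\sigma)\le f'(0)=n\,\mathbb E\big[U(v,S')-U(v,S)\big], \tag{2}$$
where $S\sim\sigma(v)$, $S'\sim\sigma'(v)$, and $U$ is computed against opponents using $\sigma$. A concave function is maximized at $\sigma$ exactly when $f'(0)\le0$ for every $\sigma'$. This is the equilibrium condition. The last claim follows from Proposition 2.3. ∎

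The value $F^*$ can be reached without knowing the distribution. Suppose the market runs for $T$ rounds with fresh requests. After round $d$, the coordinator posts the price vector $P^d$ of the first $n-1$ bids. A request with values $v$ evaluates menus on past rounds by
$$r_d(v,S)=\max_{j\in S}\,(v_j-P^d_j)_+ .$$
It then draws a $k$-subset of $V$ by the exponential weights algorithm for these rewards. For every $v$ and every price sequence, this algorithm has regret at most $\|v\|_\infty\sqrt{(T/2)\,k\ln m}$ [4, Theorem 2.2].

**Corollary 3.3 (Prior-free sparsification).** The expected matching weight, averaged over the $T$ rounds, is at least
$$F^*-n\,\mathbb E\|v\|_\infty\sqrt{\frac{k\ln m}{2T}} .$$

*Proof.* Given the history, all requests in round $d$ use a common rule $\sigma_d$, and $\mathbb E\,r_d(v,S)=U(v,S)$ for every fixed $v$ and $S$. Apply (2) to $\sigma_d$ and an optimal $\sigma'$, with $v$ drawn independently of all rounds. Sum over $d$ and use the regret bound. ∎

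For example, take an unweighted market with $\mathrm{OPT}=\Omega(n)$. Then $O(k^2\log m)$ rounds give loss $O(1/\sqrt k)$, whatever the number of types, and the coordinator never sees a full neighborhood. A direct implementation takes $m^{O(k)}T$ time per request.

### 3.3 General Arrivals: Every Equilibrium Is Near-Optimal

Theorem 3.2 does not extend to all independent markets.

**Observation 3.4 (Predictable arrivals allow bad equilibria).** Let $N>k\ge2$, and take resources $a_1,\dots,a_N,b_1,\dots,b_N$. There are $N$ *incumbents*, where incumbent $l$ is compatible with $a_l$ and $b_l$. There are also $N$ *outsiders*, each compatible with every $a_l$. All compatible pairs have value one, so $\mathrm{OPT}=2N$.

Let every outsider list $a_1,\dots,a_k$. Let incumbent $l$ list $\{a_l,b_l\}$ if $l\le k$, and $\{a_l\}$ otherwise. Each incumbent has the maximum possible utility, one. Each outsider faces price one at every $a_l$. So this is an equilibrium, and its value is only $N+k$.

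A small chance that each request fails to appear rules out all such examples.

**Definition 3.5 (Uncertain participation).** For $0<\delta\le1/2$, a market is *$\delta$-uncertain* if $\Pr[v_i=0]\ge\delta$ for every $i$. Let $\ell_\delta(K)$ be the supremum, over $\delta$-uncertain markets, of the loss of the best profile with budget $K$.

Proposition 2.3 gives $\ell_\delta(K)\le5/\sqrt K$. We can now state the main result, which is proved in Appendix B.

**Theorem 3.6 (Selfish sparsification).** Let $\sigma$ be any swap equilibrium with budget $k\ge2$ in a $\delta$-uncertain market.

(a) We have $\mathrm{loss}(\sigma)\le2e^{2/\delta}\,\ell_\delta(\lfloor k/2\rfloor)$. For fixed $\delta$ this is $O(1/\sqrt k)$.

(b) Let $\Lambda=1+\ln k/\ln(1/\delta)$. For an absolute constant $C$,
$$\mathrm{loss}(\sigma)\le C\min\left\{\Big(\frac{\Lambda}{\delta k}\Big)^{1/3},\ \Big(\frac{\Lambda}{\delta^2}\Big)^{1/3}\frac1{\sqrt k}\right\}.$$

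Part (a) says that equilibria achieve the worst-case rate of the best planned sparsifiers, whatever that rate is exactly. Part (b) has polynomial dependence on $\delta$. Since $\Lambda\le2+\log_2(\delta k)$ when $\delta k\ge1$, the loss tends to zero whenever $\delta k\to\infty$. The coordinator can therefore supply the uncertainty itself.

**Corollary 3.7 (All independent markets).** Let $k\ge11$. Suppose the coordinator discards each request independently with probability $k^{-3/10}$ and then runs VCG. In every market, every swap equilibrium has expected weight at least $(1-O(k^{-3/10}))\,\mathrm{OPT}$.

*Proof.* Put $\delta=k^{-3/10}\le1/2$, and treat discarded requests as having value zero. The resulting market is $\delta$-uncertain and has optimum at least $(1-\delta)\mathrm{OPT}$. A request's own chance of being discarded scales all its utilities equally, so it does not affect the choice of menu. Apply the second bound in (b), with $\Lambda=13/3$. ∎

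## 4 Conclusion and Open Questions

Near-optimal local sparsification does not require a fractional plan or obedient requests. When arrivals are uncertain, VCG prices give each request enough reason to keep the edges that the matching needs.

We do not know the best dependence on $\delta$ in Theorem 3.6. A bound of $O(1/\sqrt{\delta k})$ would improve the exponent in Corollary 3.7 to $1/3$. It is also open whether some prior-free coordinator makes every equilibrium lose $O(1/\sqrt k)$ in all independent markets. Finally, it would be interesting to treat requests that need several resources, to which Lemma 3.1 does not apply.

## A Proof of Proposition 2.3

The claim is trivial unless $25<K<m$. Each request first adds independent uniform noise from $[0,\eta]$ to each of its values, where $n\eta=\mathrm{OPT}/(2\sqrt K)$. This raises the weight of any matching by at most $n\eta$. It therefore suffices to obtain loss $4/\sqrt K+2/K$ for the perturbed values, which we now call $v_{ij}$.

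**The rule.** Given $\theta\in\mathbb R_{\ge0}^V$, call $v_{ij}-\theta_j$ a *surplus*. Let $o_i$ be the positive part of the average of the $K$-th and $(K+1)$-th largest surpluses of request $i$. The request lists the resources whose surplus exceeds $o_i$. It lists at most $K$ resources, and almost surely exactly $K$ if $o_i>0$. Let $H$ be the retained graph.

**Auxiliary markets.** Let $\mathcal M(r,w)$ be the following assignment problem on $H$. Request $i$ is assigned either to a listed resource $j$, with weight $v_{ij}-r_j$, or to its own null option, with weight $w_i$. Call the resources and null options *columns*. Each column has load zero or one. In every instance used below, the noise makes the optimum almost surely unique. We need two facts.

- **(F1)** Adding a request raises the load of one column by one and changes no other load.
- **(F2)** Subtract $d_c$ from all weights in column $c$, for every $c$. A column with minimum $d_c$ does not lose load, and a column with maximum $d_c$ does not gain load.

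To prove these, decompose the moves of requests between the two optima into cycles and into paths from columns that lose load to columns that gain load. Each can be applied by itself to the old optimum, or undone in the new one. In (F1), uniqueness leaves only the path starting at the new request. In (F2), a path from $c$ to $c'$ has negative gain before the change and positive gain after it. Hence $d_c>d_{c'}$.

**A covariance bound.** In such a market, let $Y_j$ be the load of resource $j$. Put $D_j=\sum_i\mathbb E[Y_j-Y_j^{-i}]$, where the superscript denotes deletion of request $i$. By (F1), deleting a matched request frees at most one resource, and deleting an unmatched request frees none. So $\sum_jD_j$ is at most the expected size of the matching.

Let $X$ count the unmatched requests whose own values satisfy some fixed condition. Suppose that $X>0$ implies $Y_j=1$. Then
$$\mathbb E X\cdot\Pr[Y_j=0]=\mathrm{Cov}(X,Y_j)\le D_j. \tag{3}$$
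To see the inequality, put $\alpha_i=\mathbb E[X-X^{-i}\mid v_{\le i}]$ and $\beta_i=\mathbb E[Y_j-Y_j^{-i}\mid v_{\le i}]$. Both lie in $[0,1]$ by (F1). By independence, the martingale decomposition gives
$$\mathrm{Cov}(X,Y_j)=\sum_i\mathbb E\,\mathrm{Cov}(\alpha_i,\beta_i\mid v_{<i})\le\sum_i\mathbb E[\alpha_i\beta_i]\le D_j .$$

**Choosing $\theta$.** Let $L=\sqrt K$. Let $R_j$ count the requests that list $j$ and are unmatched in $\mathcal M(\theta,o)$. It is a bounded function of the surpluses, whose law is continuous in $\theta$ in total variation. So $\mathbb ER_j$ is continuous in $\theta$.

Let $B$ exceed all values. Apply Brouwer's theorem to the map $\theta_j\mapsto\theta_j+\mathbb ER_j-L$, clipped to $[0,B]$. Since $R_j=0$ when $\theta_j=B$, a fixed point satisfies
$$\mathbb ER_j\le L\quad\text{for all }j,\qquad\text{with equality if }\theta_j>0. \tag{4}$$

**Bounding the loss.** For $t\ge0$, let $\Phi(t)$ be the maximum, over matchings in $H$, of
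$$\text{matching weight}+\sum_{j\text{ vacant}}(\theta_j-t)_++\sum_{i\text{ unmatched}}(o_i-t)_+ .$$
The maximizer is the optimum of $\mathcal M_t=\mathcal M((\theta-t)_+,(o-t)_+)$. Unlisted edges satisfy $v_{ij}\le\theta_j+o_i$, so $\Phi(0)\ge W(v_1,\dots,v_n)$. For large $t$ we have $\Phi(t)=W(H)$. The function $\Phi$ is piecewise linear. For almost every $t$, the quantity $-\Phi'(t)$ counts the vacant resources with $\theta_j>t$ and the unmatched requests with $o_i>t$ in $\mathcal M_t$.

Let $\nu_t$ be the largest size of a matching in $H$ whose edges all have value above $t$. We bound both counts in terms of $\nu_t$.

*Vacant resources.* Consider $\mathcal M'=\mathcal M(\max(\theta,t),o)$, whose matching has size at most $\nu_t$. By (F2), resources vacant in $\mathcal M_t$ are vacant in $\mathcal M'$. Also by (F2), requests unmatched in $\mathcal M(\theta,o)$ are unmatched in $\mathcal M'$.

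For $\theta_j>t$, let $X$ count the requests that list $j$ and are unmatched in $\mathcal M'$. Then $\mathbb EX\ge L$ by (4), and $X>0$ forces $j$ to be filled. By (3), the expected number of vacant resources with $\theta_j>t$ is at most $\mathbb E\nu_t/L$.

*Unmatched requests.* Consider $\mathcal M''=\mathcal M(\theta,\max(o,t))$, whose matching also has size at most $\nu_t$. By (F2), requests unmatched in $\mathcal M_t$ are unmatched in $\mathcal M''$. Again by (F2), requests with $o_i>t$ that are unmatched in $\mathcal M''$ are unmatched in $\mathcal M(\theta,o)$.

Let $X_j$ count the requests with $o_i>t$ that list $j$ and are unmatched in $\mathcal M''$. Then $\mathbb EX_j\le L$, and $X_j>0$ forces $j$ to be filled. By (3),
$$\mathbb EX_j\le D_j+L\Pr[Y_j=1].$$
Each such request lists $K$ resources, so their expected number is at most $(1+L)\,\mathbb E\nu_t/K$.

Finally, the greedy matching of $H$ contains at least $\nu_t/2$ edges of value above $t$, for every $t$. Hence $\int_0^\infty\nu_t\,dt\le2W(H)$. Integrating $-\Phi'$ bounds the loss by $2/L+2(1+L)/K=4/\sqrt K+2/K$. ∎

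## B Proof of Theorem 3.6

In a $\delta$-uncertain market we may mark each request *absent* independently with probability exactly $\delta$, in such a way that absent requests have value zero. Making a request absent has the same effect on $W$ as deleting it.

### B.1 A Curvature Bound

**Lemma B.1.** Let $(a_i,a_i^*)$, $i\in[n]$, be independent, finitely supported pairs of bids. Suppose that $a_i\le a_i^*$ coordinatewise and $\Pr[a_i^*=0]\ge\delta$. Let $f(\tau)=\mathbb E\,W(G)$, where each request independently bids $a_i^*$ with probability $\tau$ and $a_i$ otherwise. Then $f''\le(2/\delta)f'$, and
$$\frac\delta3\,f'(1)\le f(1)-f(0)\le\frac\delta2\,e^{2/\delta}f'(0). \tag{5}$$

*Proof.* Let $h_i$ be the law of $a_i^*$ minus the law of $a_i$. Differentiating gives
$$f'=\sum_i\mathbb E\big[u(a_i^*,G_{-i})-u(a_i,G_{-i})\big],\qquad f''=-\sum_{i\ne l}\mathbb E\sum_{a,b}h_i(a)h_l(b)\,\kappa_{G_{-i,-l}}(a,b).$$
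Let $A$ be the set of absent requests. Conditioned on $i,l\in A$, the market $G$ has the law of $G_{-i,-l}$, apart from zero bids. So by (1),
$$f''=\frac1{\delta^2}\,\mathbb E\int_0^\infty\sum_{C\in\mathcal P_s(G)}\Big(-\sum_{\substack{i,l\in A\\ i\ne l}}h_i(C)h_l(C)\Big)\,ds. \tag{6}$$

For any numbers $z_i\in[-1,1]$,
$$-\sum_{i\ne l}z_iz_l\le2\sum_i(z_i)_+ . \tag{7}$$
Indeed, both sides are affine in each $z_i$ on $[-1,0]$ and on $[0,1]$, so it suffices to check $z_i\in\{-1,0,1\}$. Suppose $X$ entries equal $1$ and $Y$ entries equal $-1$. The left side is $2X+(Y-X)-(Y-X)^2$, which is at most $2X$ because $Y-X$ is an integer.

Now fix $G$, and let $(a,a^*)$ be a fresh copy of $(a_i,a_i^*)$. We have $h_i(C)_+\le\Pr[a^*\in C,\ a\notin C]$. Some class at level $s$ contains $a^*$ but not $a$ exactly when $\kappa_G(a^*,a)\le s<\kappa_G(a^*,a^*)$. Moreover,
$$\kappa_G(a^*,a^*)-\kappa_G(a^*,a)=\big[u(a^*,G)-u(a,G)\big]-\big[W(G+a^*+a^*)-W(G+a^*+a)\big],$$
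and both brackets are nonnegative. Therefore
$$\int_0^\infty\sum_{C\in\mathcal P_s(G)}h_i(C)_+\,ds\le\mathbb E_{a,a^*}\big[u(a^*,G)-u(a,G)\big]. \tag{8}$$
Substitute (7) and (8) into (6). Since $\Pr[i\in A]=\delta$, we obtain $f''\le(2/\delta)f'$.

It follows that $e^{-2\tau/\delta}f'(\tau)$ is nonincreasing. Hence
$$e^{-2(1-\tau)/\delta}f'(1)\le f'(\tau)\le e^{2\tau/\delta}f'(0).$$
Integrating over $[0,1]$ gives (5). ∎

### B.2 Joint Gains and Single-Edge Gains

Let each request draw two menus $S_i$ and $T_i$, where $|T_i|\le K$ and the triples $(v_i,S_i,T_i)$ are independent. Let $G$ consist of the bids on $S_i$, and $G^*$ of the bids on $S_i\cup T_i$. Let $g_{ij}$ be the increase in $W(G)$ when the single edge $(i,j)$ is added with weight $v_{ij}$. Put
$$\Gamma=\mathbb E\sum_i\sum_{j\in T_i}g_{ij}.$$

**Lemma B.2.** In a $\delta$-uncertain market, for every real $r\ge2$,
$$\mathbb E\,W(G^*)-\mathbb E\,W(G)\le\Big(1+\frac r\delta\Big)\Gamma+Kr\delta^{r-1}\,\mathrm{OPT}.$$

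*Proof.* We reduce the left side to violations of dual constraints, and then charge these to single-edge gains.

**Duality.** Let $u_i=W(G)-W(G_{-i})$. A theorem of Demange [6] and Leonard [13] says that these utilities extend to an optimal solution of the dual matching LP. That is, there are $q_j\ge0$ with $u_i+q_j\ge v_{ij}$ for all $j\in S_i$, and with $\sum_iu_i+\sum_jq_j=W(G)$.

Say that $i$ is a *witness* for $(j,x)$ if $j\in T_i$ and $q_j<x<v_{ij}-u_i$. Summing over an optimal matching of $G^*$ gives
$$W(G^*)-W(G)\le\sum_j\max_{i:\,j\in T_i}(v_{ij}-u_i-q_j)_+=\sum_j\int_0^\infty\mathbf 1[(j,x)\text{ has a witness}]\,dx. \tag{9}$$
Fix $j$, and let $W_0$ denote the optimum with resource $j$ deleted. Then
$$g_{ij}=\big(v_{ij}+W_0(G_{-i})-W(G)\big)_+ . \tag{10}$$

**Selling $j$ at a fixed price.** For $x>0$, replace $j$ by one private copy for each request, and reduce the bid on that copy by $x$. Keep only edges of positive weight. Break ties by fixed infinitesimal perturbations of the edge weights, so that optima are unique. Let $W^x(G)$ be the optimal weight. Let $N(G)$ be the set of *buyers*, the requests matched to their private copies. We use three facts.

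- **(P1)** Adding a request keeps every buyer a buyer. The optimum changes along one alternating path starting at the new request, and this path vacates no resource.
- **(P2)** Deleting a buyer leaves the rest of the optimal matching unchanged.
- **(P3)** If $q_j<x$, then $|N(G)|\le1$. By the dual solution, a matching with $c\ge2$ buyers has weight at most $W(G)-q_j-c(x-q_j)<W(G)-x$, whereas $W^x(G)\ge W(G)-x$.

From now on a realization $G$ also records the absence marks and the triples of the present requests. Let $E_x$ be the set of realizations such that $N(G)=\emptyset$ and some $i$ with $j\in T_i$ satisfies
$$v_{ij}-x>W^x(G)-W^x(G_{-i}).$$
In such a realization $N(G_{-i})=\emptyset$ by (P1). Thus
$$W(G)-W_0(G)\le x<v_{ij}-W_0(G)+W_0(G_{-i}).$$
By (10), this interval has length $g_{ij}$. Hence
$$\int_0^\infty\mathbf 1[G\in E_x]\,dx\le\sum_{i:\,j\in T_i}g_{ij}. \tag{11}$$

**Two kinds of witnesses.** Let $i$ be a witness for $(j,x)$.

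Suppose first that $N(G_{-i})=\emptyset$. Then $W(G_{-i})-W_0(G_{-i})\le x<v_{ij}-u_i$, and this interval also has length $g_{ij}$. Summed over $j$, witnesses of this kind contribute at most $\Gamma$ to the expectation of (9).

Otherwise, (P1) and (P3) give $N(G)=N(G_{-i})=\{w\}$ for some $w\ne i$. Then $W^x(G)=W(G)-x$ and $W^x(G_{-i})=W(G_{-i})-x$, so their difference is $u_i$. By (P2), making $w$ absent preserves this difference and leaves no buyer. Therefore $G$ is obtained from a realization in $E_x$ by turning one absent request into a buyer.

**Counting these realizations.** Fix $G'\in E_x$. For a request $l$ absent in $G'$, let $\delta\pi_l$ be the probability that a fresh draw of $l$ is present and becomes a buyer when inserted into $G'$. Put $\rho(G')=\sum_l\pi_l$. The probability that $(j,x)$ has a witness of the second kind is at most $\mathbb E[\mathbf 1_{E_x}\rho]$.

To control $\rho$, insert any set of these requests into $G'$, each with a draw that would make it a buyer if inserted alone. By (P1) they all become buyers, and by (P2) no other request does. So $G'$ is recovered from the resulting realization by making its buyers absent. The realizations obtained from different $G'$ are therefore distinct. Those obtained from a given $G'$ have total probability $\Pr[G']\prod_l(1+\pi_l)$.

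Let $Z_j=\max\{v_{ij}:j\in T_i\}$, with an empty maximum equal to zero. Every realization just obtained has $Z_j>x$, because $G'$ does. Hence
$$\mathbb E\Big[\mathbf 1_{E_x}\prod_l(1+\pi_l)\Big]\le\Pr[Z_j>x].$$
Since $\pi_l\le(1-\delta)/\delta$, concavity of the logarithm gives $1+\pi_l\ge\delta^{-\delta\pi_l}$. The product is thus at least $\delta^{-\delta\rho}$. The function $y\delta^y$ is decreasing for $y\ge2$, so
$$\rho\le\frac r\delta+r\delta^{r-1}\,\delta^{-\delta\rho}.$$
Combining these bounds,
$$\mathbb E[\mathbf 1_{E_x}\rho]\le\frac r\delta\Pr[E_x]+r\delta^{r-1}\Pr[Z_j>x].$$

Integrate over $x$, use (11), and sum over $j$. Witnesses of the second kind contribute at most $(r/\delta)\Gamma+r\delta^{r-1}\sum_j\mathbb EZ_j$.

Finally, choose for each $j$ one edge attaining $Z_j$, if there is one. The chosen edges form stars with at most $K$ edges each, so they split into $K$ matchings. Thus $\sum_j\mathbb EZ_j\le K\cdot\mathrm{OPT}$. ∎

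### B.3 Proof of the Equilibrium Guarantee

Let $S_i$ be the menus of the swap equilibrium $\sigma$, and write $F=F(\sigma)$. Define
$$\gamma_i=\max_j\big[U_i(v_i,S_i+j)-U_i(v_i,S_i)\big],\qquad\gamma=\sum_i\mathbb E\,\gamma_i .$$

**Omitted edges have little value.** Fix $i$, $v_i$ and $S=S_i$, and write $U=U_i(v_i,\cdot)$. If $|S|<k$, then $\gamma_i=0$. If $|S|=k$, take any $j\notin S$ and $j'\in S$. Submodularity and the swap condition give
$$U(S+j)-U(S)\le U(S-j'+j)-U(S-j')\le U(S)-U(S-j').$$
For $S'\subseteq S$, sum this over $j'\in S\setminus S'$ and use submodularity again. In both cases,
$$(k-|S'|)\,\gamma_i\le U(S)-U(S'). \tag{12}$$
Taking $S'=\emptyset$ gives $\gamma\le F/k$.

For a second bound, put $\ell=\ell_\delta(\lfloor k/2\rfloor)$. The equilibrium bids themselves form a $\delta$-uncertain market, with optimum $F$. So there are locally chosen submenus $S_i'\subseteq S_i$ of size at most $k/2$ whose expected matching weight is at least $(1-\ell)F$. Apply Lemma B.1 with $a_i=v_i|_{S_i'}$ and $a_i^*=v_i|_{S_i}$. By (12) and (5),
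$$\frac k2\,\gamma\le f'(1)\le\frac3\delta\big(f(1)-f(0)\big)\le\frac{3\ell F}\delta .$$
Therefore
$$\frac{\gamma}{\mathrm{OPT}}\le\min\Big\{\frac1k,\ \frac{6\ell}{\delta k}\Big\}. \tag{13}$$

**Part (a).** Let $T_i$ be the menus of an optimal profile with budget $\lfloor k/2\rfloor$ for the original market. Apply Lemma B.1 with $a_i=v_i|_{S_i}$ and $a_i^*=v_i|_{S_i\cup T_i}$. Then $f(0)=F$ and $f(1)\ge(1-\ell)\mathrm{OPT}$. Submodularity gives $f'(0)\le(k/2)\gamma$. By (5) and (13),
$$\mathrm{loss}(\sigma)\le\ell+\frac\delta2\,e^{2/\delta}\cdot\frac k2\cdot\frac{6\ell}{\delta k}\le2e^{2/\delta}\ell .$$

**Part (b).** For an integer $K\le k$, let $T_i$ be the menus of Proposition 2.3 with budget $K$. By independence,
$$\mathbb E[g_{ij}\mid v_i,S_i,T_i]=U_i(v_i,S_i+j)-U_i(v_i,S_i)\le\gamma_i,$$
so $\Gamma\le K\gamma$. Apply Lemma B.2 with $r=2\Lambda$. We have $\delta^{r-1}=\delta/k^2$ and $r\delta\le1+\log_2k\le2\sqrt k$. Hence
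$$\mathrm{loss}(\sigma)\le\frac5{\sqrt K}+\frac{3\Lambda K}{\delta}\cdot\frac{\gamma}{\mathrm{OPT}}+\frac2{\sqrt k}. \tag{14}$$

Let $\varepsilon$ be the minimum in the statement of (b), so that
$$\varepsilon^3=\frac{\Lambda}{\delta k}\min\Big\{1,\frac1{\delta\sqrt k}\Big\}\ge k^{-3/2}.$$
We may assume $\varepsilon\le1$. Since $\ell=O(1/\sqrt k)$, (13) shows that the middle term of (14) is $O(K\varepsilon^3)$. Choose $K=\lceil\varepsilon^{-2}\rceil\le k$. All three terms of (14) are then $O(\varepsilon)$. ∎
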